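\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Global synchronization through polylogarithmic bottlenecks
in a family of hierarchical modular networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A module of $n$ Kuramoto oscillators with independent random frequencies has a net frequency imbalance of order $\sqrt n$. Bottlenecks much narrower than $\sqrt n$ are therefore expected to frustrate global synchronization, and linear theory requires a spectral dimension above four for phase order. We prove that neither condition is necessary for the standard sine-coupled model without degree normalization. Given $\varepsilon>0$, a compact interval of positive couplings, and a non-degenerate frequency distribution with a finite third moment, we construct undirected, unweighted hierarchical networks in which each module has only polylogarithmically many external links. They have bounded mean degree, polylogarithmic maximum degree and spectral dimension two. Starting from uniformly random phases, with probability tending to one, the order parameter stays above $1-\varepsilon$ forever after a polylogarithmic time, and all but a fraction $\varepsilon$ of the oscillators are entrained. The mechanism is an exactly solvable interface in which small frustrated modules turn frequency disorder into an almost one-way coupling between large ones. The networks are designed for this purpose, and the constants involved are very large.
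\end{abstract}

Brain networks are built from modules nested within modules, with few links between them. Villegas, Moretti and Mu\~noz \cite{VMM} studied how this architecture shapes synchronization. On the human connectome, on a two-block model and on synthetic hierarchies, they found a broad frustrated regime in which modules are coherent internally but not with one another. They traced it to two ingredients: structural bottlenecks and heterogeneous frequencies. Their work raises a basic question. Must these two ingredients destroy global coherence in a sufficiently deep hierarchy, when the coupling is held fixed?

We consider the same dynamics, the Kuramoto model \cite{Kuramoto}
\begin{equation}\label{eq:K}
\dot\theta_i=\omega_i+k\sum_{j=1}^N W_{ij}\sin(\theta_j-\theta_i),
\qquad R(t)=\Big|\frac1N\sum_{j=1}^N\e^{\ii\theta_j(t)}\Big|,
\end{equation}
where $\mathbf W$ is the adjacency matrix of a simple undirected graph. Two classical arguments suggest that the answer is yes. First, if all oscillators are locked, summing Eq.~(\ref{eq:K}) over a set $A$ gives
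\begin{equation}\label{eq:cut}
\Big|\sum_{i\in A}(\omega_i-\bar\omega)\Big|\le k\,|\partial A|,
\end{equation}
where $\bar\omega$ is the sample mean and $|\partial A|$ counts the links leaving $A$. A module holding half of the nodes thus needs of order $\sqrt N$ external links \cite{SM,Mori}. Estimates of this type underlie the accepted lower critical dimension two for macroscopic entrainment \cite{SSK,Daido,HCPT}. Second, the linearized dynamics has bounded phase fluctuations only above dimension four \cite{HPC}. Mill\'an, Torres and Bianconi \cite{MTB}, working with degree-normalized coupling, extended both thresholds to networks by using the spectral dimension.

Neither argument controls the oscillators that fail to lock. Strogatz and Mirollo \cite{SM} already noted that an entrained cluster full of holes could escape bounds such as Eq.~(\ref{eq:cut}). Such clusters are hard to treat, because the drifting oscillators perturb them forever. On lattices their existence rests on heuristics and simulations \cite{Lee}. The mathematical study of the hierarchical lattice in \cite{GHMZ} has noise but no frequency disorder, and its multiscale picture is conjectural. Known ways around the obstruction change the problem, by using non-odd coupling functions \cite{SSK2,Ostborn}, directed links \cite{KM} or correlated frequencies \cite{Ikeda}.

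Here we show that the answer is no for Eq.~(\ref{eq:K}) itself, with independent frequencies. We construct hierarchies that synchronize although their bottlenecks are exponentially narrower than Eq.~(\ref{eq:cut}) demands. Like finite-dimensional lattices, these networks can be cut into bounded pieces by deleting an arbitrarily small fraction of their links. To our knowledge, a synchronized phase of Eq.~(\ref{eq:K}) with non-degenerate independent frequencies and fixed $k$ had not been proved on any family with this property. The construction starts from the picture of bulk blocks and interfacial nodes in \cite{VMM}, and makes the drifting oscillators do the work.

\section*{Results}

\subsection*{Global order across narrow bottlenecks}

Throughout, the $\omega_i$ are independent and identically distributed, with mean $0$, variance $1$ and $\E|\omega_i|^3<\infty$. The first two conditions only fix a rotating frame and a unit of time. The distribution need not be symmetric, unimodal or continuous. The initial phases are uniform on $[0,2\pi)$, independent of one another and of the frequencies. Phases are followed on the real line.

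\begin{theorem}\label{thm:main}
Fix such a frequency distribution, $\varepsilon>0$ and $0<k_1\le k_2<\infty$, and put $C_*=2200$. There are constants $\ell_0,C_0$ and connected, undirected, unweighted graphs $G_s$, $s\ge1$, with $N\to\infty$ nodes, that have the following properties.
\begin{enumerate}
\item[(a)] For $0\le h\le s$, the graph contains $2^{s-h}$ disjoint modules of level $h$, the module of level $s$ being $G_s$. Each has between $2^h$ and $C_02^h$ nodes, and at most $(\ell_0+h)^{C_*}$ links to the rest of the graph. For $h\ge1$, it consists of two modules of level $h-1$ and at most $(\ell_0+h)^{C_*}$ other nodes.
\item[(b)] The mean degree is at most $C_0$ and the maximum degree is at most $(\ell_0+s)^{C_*}$. The spectral dimension is two: the upper and lower limits, as $s\to\infty$, of the fraction of Laplacian eigenvalues in $[0,\lambda]$ are both $\lambda^{1+o(1)}$ as $\lambda\to0$.
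\item[(c)] For each $k\in[k_1,k_2]$, with probability tending to one as $s\to\infty$,
\[
R(t)\ge1-\varepsilon\qquad\text{for all }t\ge(\log N)^{C_*},
\]
and there is a set of at least $(1-\varepsilon)N$ nodes in which every pair satisfies $\sup_{t\ge0}|\theta_i(t)-\theta_j(t)|<\infty$.
\end{enumerate}
\end{theorem}

The graphs are deterministic, so they are not adapted to the realization of the frequencies. The exceptional nodes cannot be dispensed with. Applied to a module of level $s-1$, Eq.~(\ref{eq:cut}) and the central limit theorem show that, with probability tending to one, no completely locked solution exists.

The contrast with linear theory is large. We shall see that the spectral gap satisfies $\lambda_2\le N^{-1+o(1)}$. Linearizing Eq.~(\ref{eq:K}) therefore predicts a relaxation time $1/(k\lambda_2)$ and a phase variance $N^{-1}\sum_{l\ge2}(k\lambda_l)^{-2}$ that are both at least $N^{1-o(1)}$. The actual system orders in polylogarithmic time.

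\subsection*{A solvable interface between two blocks}

Let $P$ and $Q$ be two large cliques. An \emph{interface} from $Q$ to $P$ consists of a smaller clique $Y$ with $M$ nodes, called the \emph{rotor}, and one contact node $x$:
\[
Q\ \overset{wJ}{\longleftrightarrow}\ Y\ \overset{J}{\longleftrightarrow}\ x\ \overset{KJ}{\longleftrightarrow}\ P .
\]
The labels count undirected links. The node $x$ is linked to $J$ nodes of $Y$ and to $KJ$ nodes of $P$, and a matching with $wJ$ links joins $Y$ to $Q$. For a small number $\kappa$, with $1/\kappa$ an integer, we take
\begin{equation}\label{eq:par}
M=\kappa^{-200},\qquad J=\kappa^{-99},\qquad K=1+\kappa,\qquad w=\kappa^5 .
\end{equation}
Since $J\ll\sqrt M$, most rotors are frustrated in the sense of \cite{VMM}. They are coherent but drift relative to their neighbors.

The contact node is light and follows its local field. If $z$ is the phase of the rotor relative to $P$, the phase of $x$ relative to $P$ is close to $a(z)=\arg(K+\e^{\ii z})$. Define
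\begin{equation}\label{eq:f}
\zeta(z)=z-a(z)=\arg(1+K\e^{\ii z}),\qquad
f(z)=\sin\zeta=K\sin a=\frac{K\sin z}{|K+\e^{\ii z}|}.
\end{equation}
Thus $z=\zeta+\arcsin(K^{-1}\sin\zeta)$, and $0<dz/d\zeta<2$. We prove in Methods that, in a suitable time unit and up to controlled errors,
\begin{equation}\label{eq:ideal}
z'=\nu-f(z)+w\sin(u-z).
\end{equation}
Here $u$ is the phase of $Q$ relative to $P$, and $\nu$ is a centered Gaussian variable with standard deviation $1/(k\kappa)$. We call the sum of the coupling terms acting on a block the \emph{torque} on it. In units of $kJ$, the interface exerts the torque $f(z)$ on $P$ and $-w\sin(u-z)$ on $Q$.

Consider first $w=0$. For $|\nu|<1$, put $\Omega(\nu)=0$ and let $\mu_\nu$ be the point mass at the stable equilibrium $\zeta=\arcsin\nu$. For $|\nu|>1$ the rotor drifts. The difference $z-\zeta$ is a function of $\sin\zeta$, so it does not contribute to $\oint dz/(\nu-\sin\zeta)$. The mean frequency and the invariant probability measure are therefore
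\[
\Omega(\nu)=\operatorname{sgn}(\nu)\sqrt{\nu^2-1},\qquad
\mu_\nu(dz)=\frac{\Omega\,dz}{2\pi(\nu-f(z))}.
\]
The response to a small $w$ is governed by
\[
c(\nu)=\int\e^{\ii z}\,d\mu_\nu,\qquad
d(\nu)=\int\frac{\Omega\,\e^{\ii z}}{\nu-f(z)}\,d\mu_\nu ,
\]
with $d=0$ for $|\nu|<1$. The first determines the torque on $Q$, and the second the shift of the drift frequency. Note that $|c|\le1$ and that, for $|\nu|>1$,
\begin{equation}\label{eq:dbound}
|d(\nu)|\le\max_z\frac{\Omega}{\nu-f(z)}=\Big(\frac{|\nu|+1}{|\nu|-1}\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:sum}
Let $g_0=k\kappa/\sqrt{2\pi}$. Uniformly for $k\in[k_1,k_2]$,
\[
\E\,c(\nu)=O(\kappa^2),\qquad \E\,d(\nu)=-\tfrac83\,g_0+O(\kappa^2).
\]
\end{lemma}

\begin{proof}
The symmetry $(\nu,z)\mapsto(-\nu,-z)$ conjugates $c$ and $d$, so only their real parts contribute. For $|\nu|<1$,
\[
\re c=\sqrt{(1-\nu^2)(1-\nu^2/K^2)}-\nu^2/K=1-2\nu^2+O(\kappa),
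\]
whose integral over $(-1,1)$ is $\frac23+O(\kappa)$.

Next, $\sin z=\sin\zeta\,(1-K^{-2}\sin^2\zeta)^{1/2}+(2K)^{-1}\sin2\zeta$. Hence, for any continuous function $p$,
\[
\oint p(f(z))\cos z\,dz=\frac1K\oint p(\sin\zeta)\cos2\zeta\,d\zeta .
\]
For $\nu>1$ put $q=\nu-\Omega$. The Fourier series of the Poisson kernel gives
\[
\frac1{2\pi}\oint\frac{\cos2\zeta}{\nu-\sin\zeta}\,d\zeta=-\frac{q^2}{\Omega}.
\]
This identity and its derivative in $\nu$ yield
\[
\re c=-\frac{q^2}{K},\qquad \re d=-\frac{q^2}{K}\Big(2+\frac\nu\Omega\Big).
\]
Substituting $\nu=\cosh\xi$, $q=\e^{-\xi}$, we find $\int_1^\infty q^2\,d\nu=\frac13$ and $\int_1^\infty q^2\nu\,\Omega^{-1}d\nu=\frac23$. Therefore
\begin{equation}\label{eq:sumrule}
\int_{\mathbb R}\re c\,d\nu=\frac23-\frac23+O(\kappa),\qquad
\int_{\mathbb R}\re d\,d\nu=-\frac8{3K}.
\end{equation}
The density of $\nu$ is $g_0[1+O(\min\{1,\kappa^2\nu^2\})]$, and both real parts are $O(\nu^{-2})$ at infinity. Replacing the density by $g_0$ thus costs $O(\kappa g_0)$.
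\end{proof}

The cancellation in Eq.~(\ref{eq:sumrule}) is the heart of the construction. Locked rotors attract $Q$ towards $P$, drifting rotors repel it, and the two effects balance as $K\to1$. The shift of the drift frequencies does not cancel, and it appears as a torque on $P$ alone.

\subsection*{One-way coupling from undirected links}

To every clique $X$ we assign an initial angle and a collective phase,
\[
\Phi_X=\arg\sum_{j\in X}\e^{\ii\theta_j(0)},\qquad
\psi_X(t)=\Phi_X+\frac1{|X|}\sum_{j\in X}\big[\theta_j(t)-\theta_j(1)\big].
\]
The angles $\Phi_X$ of disjoint cliques are independent and uniform. Internal coupling terms cancel in pairs, so that, exactly,
\begin{equation}\label{eq:mom}
|X|\,\dot\psi_X=\sum_{j\in X}\omega_j+(\text{torque on }X).
\end{equation}

A \emph{hub of scale $\kappa$} is a clique with between $\kappa^{-240}$ and $\kappa^{-243}$ nodes and at most $5\kappa^{-129}$ external links, at most one per node. Put $n=\kappa^{-30}$. An \emph{arc} $Q\to P$ of scale $\kappa$ and weight $b\in[1,2]$ consists of $bn$ disjoint interfaces from $Q$ to $P$, with parameters (\ref{eq:par}), whose nodes have no other links.

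\begin{theorem}\label{thm:arc}
Let $k\in[k_1,k_2]$, and let $\kappa$ be sufficiently small. Suppose that two hubs of scale $\kappa$ in a finite graph are joined by an arc $Q\to P$ of scale $\kappa$ and weight $b$. Let $F_P,F_Q$ be the torques that the arc exerts on them, and put
\[
\Gamma=\frac{8k^2}{3\sqrt{2\pi}}\,\kappa^{-123}.
\]
With probability $1-O(\kappa)$, simultaneously for all $t\ge1$ and $T\in[\kappa^{-108},2\kappa^{-108}]$,
\[
\frac1T\int_t^{t+T}F_P=b\,\Gamma\sin\big(\psi_Q(t)-\psi_P(t)\big)+O(\kappa\Gamma),
\qquad
\frac1T\int_t^{t+T}F_Q=O(\kappa\Gamma).
\]
This holds on an event that involves only $P$, $Q$ and the arc, whatever the rest of the graph does.
\end{theorem}

Thus $P$ follows $Q$, while $Q$ hardly feels $P$. The estimate has no time horizon, which is what allows arcs to be chained indefinitely.

\subsection*{The hierarchical network}

Take a complete binary tree with leaves at height $0$ and root $o$ at height $s$. Fix a large integer $\ell_0$. For a vertex $v$ at height $h$, put
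\[
\ell=\ell_0+h,\qquad \kappa=\ell^{-9}.
\]
The vertex carries a clique $H_v$ with $\ell^{2175}=\ell^{15}\kappa^{-240}$ nodes. If $v$ has a parent $p$, it also carries a lighter \emph{relay} clique $H_v^*$ with $\kappa^{-240}$ nodes, and three arcs of scale $\kappa$:
\[
H_p\to H_v^*\ \ (\text{weight }1+\ell^{-6}),\qquad
H_v\to H_v^*\ \ (\text{weight }1),\qquad
H_v^*\to H_v\ \ (\text{weight }1).
\]
Distinct external links of a clique are attached to distinct nodes. All the numbers involved are integers. For large $\ell_0$, both ends of every arc are hubs of that arc's scale. This defines $G_s$. The \emph{module} of $v$ consists of all nodes carried by $v$ and its descendants, and its level is $h$.

The relay deals with random initial phases. A hub driven directly by its parent would feel a torque that vanishes gradually near anti-phase, and it might be trapped there. The relay quickly settles between $H_p$ and $H_v$. This replaces the sine by the nearly saw-toothed function of Eq.~(\ref{eq:f}), whose maximum lies very close to anti-phase. The probability of being trapped then becomes summable over the levels, and so do the phase errors.

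\section*{Discussion}

Bottlenecks and frequency heterogeneity do not, by themselves, force frustration. For Eq.~(\ref{eq:K}) on general sparse graphs, neither a power-law lower bound on the width of bottlenecks nor a spectral dimension above two is necessary for macroscopic entrainment or phase order. Any theorem asserting frustration must use more information about the network, such as the wiring of its interfaces.

The reason is that action and reaction balance on every link, but need not balance between entrained modules once the drifting ones are averaged out. Equation~(\ref{eq:cut}) assumes that the imbalance of a module is exported through its boundary. In our networks the boundary only transmits a phase signal, and the imbalance is absorbed locally by small changes in the drift of the rotors. Frustration at one scale thus sustains coherence at all larger scales. Theorem~\ref{thm:arc} also shows that a symmetric structural network can have an almost completely directed effective connectivity, without delays or phase lags.

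The mechanism has relatives. The function $f$ is the current--phase relation of two Josephson junctions in series, and the frequency shift of a rotor is a rectification effect akin to the SQUID ratchet \cite{Zapata}. Collective phases of oscillator groups are known to interact differently from their members \cite{Kawamura}, and self-oscillators have been used to break reciprocity in wave transmission \cite{Recip}. What we add is the cancellation (\ref{eq:sumrule}) for random, untuned frequencies, its validity for all times in finite networks, and its consequence for the thermodynamic limit.

The result has clear limits. Our graphs are engineered, and we have not optimized the exponents. We make no claim about the measured connectome, the random hierarchies of \cite{VMM} or cubic lattices. Degree-normalized coupling and Lorentzian frequencies are not covered. It remains open whether the maximum degree, or the width of the bottlenecks, can be kept bounded.

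\section*{Methods}

\subsection*{Conventions and tools}

Implied constants depend only on $k_1$, $k_2$ and $\E|\omega_i|^3$, except in the last subsection. The parameters $\delta$, $\kappa$ and $1/\ell_0$ are small enough in terms of these quantities. The \emph{data} of a set of nodes are their frequencies and initial phases.

We use three standard facts. Consider the normalized sum of $m$ independent copies of a variable $X$ with mean $0$ and variance $1$. Its distribution function is within $O(\E|X|^3/\sqrt m)$ of the standard Gaussian one (Berry--Esseen). It can also be coupled to a standard Gaussian variable with mean absolute difference at most $\E|X|^3/\sqrt m$ \cite{Goldstein}. Finally, the empirical distribution function of $m$ independent samples deviates somewhere from the true one by more than $y$ with probability at most $2\e^{-2my^2}$ \cite{Massart}. We also need an elementary tracking estimate.

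\begin{lemma}\label{lem:track}
Let $0<\eta\le1$. Suppose that, from some time on,
\[
\theta'=A(t)\sin(\alpha(t)-\theta)+e(t),\qquad A\ge A_0>0,\qquad |\alpha'|+|e|\le A_0\eta/4 .
\]
If $\theta-\alpha$ starts at distance at least $\eta$ from $\pi$ on the circle, then after a time $2\pi/(A_0\eta)$ it stays within $\eta$ of $0$.
\end{lemma}

\begin{proof}
While $\eta\le|\theta-\alpha|\le\pi-\eta$, this modulus decreases at a rate of at least $A_0(\sin\eta-\eta/4)\ge A_0\eta/2$.
\end{proof}

\subsection*{Synchronization inside a clique}

The next lemma shows that a clique acts as a single oscillator under arbitrary external driving. It uses the M\"obius structure of identically forced phase oscillators \cite{WS,MMS}.

\begin{lemma}\label{lem:clique}
Let a clique have $m\in[\delta^{-18},\delta^{-25}]$ nodes and at most $m^{2/3}$ external links, at most one per node. Fix disjoint subsets, called ports, each with at least $\delta^{-9}$ nodes. On an event of probability $1-O(\delta^3)$ determined by the data of the clique,
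\begin{equation}\label{eq:port}
\frac1{|S|}\sum_{j\in S}\big|\e^{\ii\theta_j(t)}-\e^{\ii\psi(t)}\big|=O(\delta)
\qquad\text{for all }t\ge\delta^{17},
\end{equation}
whenever $S$ is a port or the whole clique. Moreover, $\psi=\Phi+O(\delta)$ on $[0,1]$, and $\sup_t|\theta_j-\psi|<\infty$ for every node $j$ of the clique.
\end{lemma}

\begin{proof}
Let $Z$ and $Z_2$ be the averages of $\e^{\ii\theta_j}$ and $\e^{2\ii\theta_j}$ over the clique. Let $Z_S$ be the average of $\e^{\ii\theta_j}$ over $S$, and put $r=|Z|$. We require that:
\begin{enumerate}
\item[(i)] $\max|\omega_j|\le m^{2/5}$, $\sum|\omega_j|\le2m$ and $|\sum\omega_j|\le m^{2/3}$;
\item[(ii)] $r(0)\ge m^{-2/3}$;
\item[(iii)] on every $S$, the empirical distribution function of the initial phases is within $\delta^4$ of the uniform one.
\end{enumerate}
Use Markov's and Chebyshev's inequalities for (i), Berry--Esseen applied to $\re Z(0)$ for (ii), and a union bound over at most $m+1$ sets for (iii). The total failure probability is $O(m^{-1/6}+m\e^{-2/\delta})=O(\delta^3)$. By Eq.~(\ref{eq:mom}), $\dot\psi=O(m^{-1/3})$, which gives the claim on $[0,1]$.

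\emph{Formation.} In the time $\tau=kmt$,
\[
\theta_j'=\im(Z\e^{-\ii\theta_j})+e_j,\qquad
\max|e_j|=O(m^{-3/5}),\qquad \frac1m\sum|e_j|=O(m^{-1}).
\]
Let $\mathcal M_\tau$ be the flow of $\theta'=\im(Z(\tau)\e^{-\ii\theta})$, driven by the actual $Z$. In the variable $\e^{\ii\theta}$ this is a Riccati equation, so the flow extends to a M\"obius automorphism of the unit disc. By the mean value property, the image of the uniform law has first two Fourier moments $\chi$ and $\chi^2$, for some $\chi(\tau)$. Gronwall's inequality gives
\[
|\theta_j(\tau)-\mathcal M_\tau(\theta_j(0))|\le \Delta(\tau):=Cm^{-3/5}\,\tau\exp\int_0^\tau r .
\]
The functions $\e^{\ii\mathcal M_\tau}$ and $\e^{2\ii\mathcal M_\tau}$ have total variations $2\pi$ and $4\pi$. Integration by parts and (iii) then yield
\[
Z_S=\chi+O(\delta^4+\Delta),\qquad Z_2=\chi^2+O(\delta^4+\Delta).
\]
In particular $r(0)=O(\delta^4)$. As long as $\Delta\le\delta^4$ and $\frac12m^{-2/3}\le r\le1-\delta^3$, we obtain
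\[
Z'=\tfrac12(Z-\bar ZZ_2)+O(m^{-1})=Z\big[\tfrac12(1-r^2)+O(\delta^4)\big].
\]
Hence $r'\ge r(1-r^2)/4$. So $r$ increases, this stage lasts $O(\log m)$, and
\[
\exp\int_0^\tau r\le\Big(\frac{1+r}{1-r}\Big)^2\le4\delta^{-6}.
\]
It follows that $\Delta=O(m^{-3/5}\delta^{-6}\log m)=o(\delta^4)$. The stage can therefore end only with $r=1-\delta^3$, at a time $\tau_0=O(\log m)$, which corresponds to $t\le\delta^{17}$. At that time $\arg Z=\Phi+O(\delta^4\log m)$ and $Z_S=Z+O(\delta^4)$.

\emph{Persistence.} Shift each phase by a multiple of $2\pi$ so that it is within $\pi$ of $\arg Z$ at time $\tau_0$. Call the nodes within $\delta$ of $\arg Z$ at that time the core. The average of $1-\cos(\theta_j-\arg Z)$ over any $S$ is then $O(\delta^3)$, so the core contains all but a fraction $O(\delta)$ of $S$.

Whenever the core has diameter $2\delta$, an extreme pair with $\theta_i-\theta_j=2\delta$ satisfies
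\[
(\theta_i-\theta_j)'=-2\sin\delta\,\re\big(Z\e^{-\ii(\theta_i+\theta_j)/2}\big)+O(m^{-3/5})<0,
\]
because the real part is $1-O(\delta)$. The diameter thus never exceeds $2\delta$, and $Z=\e^{\ii\theta_i}+O(\delta)$ for any core node $i$. For every other node,
\[
(\theta_j-\theta_i)'=-\sin(\theta_j-\theta_i)+O(\delta),
\]
so $|\theta_j-\theta_i|$ never reaches $5\pi/2$. The mean of all the shifted phases therefore stays within $O(\delta)$ of the core. This mean differs from $\psi$ by a constant, which is $O(\delta)$ since both equal $\Phi+O(\delta)$ at $\tau_0$. The remaining claims follow.
\end{proof}

\subsection*{Averaging over an arc: proof of Theorem~\ref{thm:arc}}

We use Lemma~\ref{lem:clique} with $\delta=\kappa^{10}$. The ports are the sets of endpoints, in a clique, of the three bundles of links of each interface. They have at least $wJ=\kappa^{-94}$ nodes. With probability $1-O(\kappa)$, the lemma applies to $P$ and $Q$ and, by Chebyshev's inequality and Eq.~(\ref{eq:mom}),
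\begin{equation}\label{eq:slow}
\Big|\sum_{j\in X}\omega_j\Big|\le\kappa^{-122}=O(\kappa\Gamma),\qquad
\dot\psi_X=O(\kappa^{111})\qquad(X=P,Q).
\end{equation}
We include these properties in the event of the theorem.

\emph{Step 1: reduction of one interface.} For each rotor, couple $\hat\nu=(kJ)^{-1}\sum_{j\in Y}\omega_j$ to a centered Gaussian variable $\nu$ of standard deviation $1/(k\kappa)$, with $\E|\nu-\hat\nu|=O(\kappa^{99})$. Any extra randomness used is independent between rotors and is counted among their data. The variables $\nu$ are independent of one another and of the initial phases.

Write $x$ also for the phase of the contact node, and put $y=\psi_Y$. Call an interface \emph{sound} if:
\begin{itemize}
\item the event of Lemma~\ref{lem:clique} holds for $Y$;
\item $|\nu-\hat\nu|\le\kappa^8$, $|\nu|\le\kappa^{-6}$ and $|\omega_x|\le\kappa^{-6}$;
\item $x(0)$ is at distance at least $2\kappa^8$ from the antipode of $\arg(K\e^{\ii\Phi_P}+\e^{\ii\Phi_Y})$.
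\end{itemize}
An interface is unsound with probability $O(\kappa^8)$.

Primes now denote derivatives in $\tau=kJt/M=k\kappa^{101}t$. For a sound interface and $t\ge\kappa^{170}$, Eqs.~(\ref{eq:K}), (\ref{eq:mom}) and (\ref{eq:port}) give
\begin{align*}
y'&=\nu+\sin(x-y)+w\sin(\psi_Q-y)+O(\kappa^8),\\
x'&=M\im\big[(K\e^{\ii\psi_P}+\e^{\ii y})\e^{-\ii x}\big]+O(M\kappa^{10}).
\end{align*}
By Eq.~(\ref{eq:slow}), $\psi_P'=O(\kappa^{10})$. The field $K\e^{\ii\psi_P}+\e^{\ii y}$ has modulus at least $\kappa$, so its argument $\alpha$ satisfies $\alpha'=O(\kappa^{-7})$. At $t=\kappa^{170}$ we have $x=x(0)+O(\kappa^{71})$ and $\alpha=\arg(K\e^{\ii\Phi_P}+\e^{\ii\Phi_Y})+O(\kappa^9)$. Lemma~\ref{lem:track} applies with $A_0=M\kappa$ and $\eta=\kappa^8$. Its waiting time is $O(\kappa^{90})$ in the original units.

Put $z=y-\psi_P$ and $u=\psi_Q-\psi_P$. For $t\ge1$ we conclude that $x-\psi_P=a(z)+O(\kappa^8)$ modulo $2\pi$, and
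\begin{equation}\label{eq:z}
z'=\nu-f(z)+w\sin(u-z)+O(\kappa^8).
\end{equation}
In units of $kJ$, the torques on $P$ and $Q$ are
\[
f_P=f(z)+O(\kappa^8),\qquad f_Q=-w\sin(u-z)+O(\kappa^8).
\]

\emph{Step 2: time averages.} Let $\langle\cdot\rangle$ denote the average over $[t,t+T]$. In the time $\tau$ this window has a length $\Theta$ of order $\kappa^{-7}$. Across it, $u$ changes by $O(\kappa^3)$. Since $w\kappa^3=\kappa^8$, we may freeze $u$ at $u(t)$ in the formulas above. Averaging Eq.~(\ref{eq:z}) gives
\begin{equation}\label{eq:bal}
\langle f_P\rangle=\nu-\langle z'\rangle+w\langle\sin(u-z)\rangle+O(\kappa^8).
\end{equation}
The last two terms of Eq.~(\ref{eq:z}) total at most $2w$ in modulus. Comparison with the flows $z'=\nu\pm2w-f(z)$ shows that, for every $\nu$,
\begin{equation}\label{eq:comp}
\Omega(\nu-2w)-O(\kappa^7)\le\langle z'\rangle\le\Omega(\nu+2w)+O(\kappa^7).
\end{equation}
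In the \emph{band} $\big||\nu|-1\big|<\kappa^2$ we use only this bound. There are two other cases.

Suppose that $|\nu|\ge1+\kappa^2$. Define $\vartheta(z)=\int_0^z\Omega/(\nu-f)$, which differs from $z$ by at most $2\pi$. By Eq.~(\ref{eq:dbound}), $\Omega/(\nu-f)=O(\kappa^{-1})$, and so
\begin{equation}\label{eq:angle}
\vartheta'=\Omega+w\,\frac{\Omega\sin(u-z)}{\nu-f(z)}+O(\kappa^7).
\end{equation}
Also $\vartheta'=\Omega\,[1+O(\kappa^3)]$, since $|\nu-f|\ge\kappa^2$. The measure $\mu_\nu$ is uniform in $\vartheta$. Changing variables from $\tau$ to $\vartheta$, and treating the last incomplete turn as an error, we get for any bounded periodic function $p$
\[
\langle p(z)\rangle-\int p\,d\mu_\nu
=O\Big(\|p\|_\infty\Big[\kappa^3+\frac1{|\Omega|\Theta}\Big]\Big)=O(\kappa^3\|p\|_\infty).
\]
Applying this to $\e^{\ii z}$ and to the middle term of Eq.~(\ref{eq:angle}) gives
\begin{equation}\label{eq:avg}
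\langle\e^{\ii z}\rangle=c(\nu)+O(\kappa^3),\qquad
\langle z'\rangle=\Omega(\nu)+w\im\big(\e^{\ii u}\,\overline{d(\nu)}\big)+O(\kappa^7).
\end{equation}

Suppose instead that $|\nu|\le1-\kappa^2$. The second formula in Eq.~(\ref{eq:avg}) follows from Eq.~(\ref{eq:comp}), as $\Omega(\nu\pm2w)=0$ and $d=0$. The set $\{z:|\nu-f(z)|\le\kappa^4\}$ consists of two intervals of length $O(\kappa^3)$, around the stable and the unstable equilibrium. Outside them, and at their endpoints, $z'$ has the sign of $\nu-f$ and modulus at least $\kappa^4/2$. At $t=1$ we have $z=\Phi_Y-\Phi_P$. Hence, if
\begin{equation}\label{eq:gen}
|\nu-f(\Phi_Y-\Phi_P)|>\kappa^4,
\end{equation}
then $z$ enters the stable interval within a $\tau$-time $O(\kappa^{-4})=O(\kappa^3\Theta)$ and never leaves it. In that case the first formula in Eq.~(\ref{eq:avg}) holds as well.

\emph{Step 3: summation.} Let $c_\circ,d_\circ$ equal $c,d$ outside the band and vanish inside it. Let $B=\Omega(\nu+2w)-\Omega(\nu-2w)$ inside the band and $B=0$ outside it. Let $I$ indicate that $\nu$ is in the band or that Eq.~(\ref{eq:gen}) fails, and let $U$ indicate that the interface is unsound. Equations (\ref{eq:bal}), (\ref{eq:comp}) and (\ref{eq:avg}) give, for every window,
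\begin{align*}
\langle f_Q\rangle&=-w\im\big(\e^{\ii u}\,\overline{c_\circ}\big)+O(\kappa^7+wI+U),\\
\langle f_P\rangle&=\nu-\Omega(\nu)+w\im\big(\e^{\ii u}\,\overline{(c_\circ-d_\circ)}\big)+O(\kappa^7+B+wI+U).
\end{align*}
These formulas also cover unsound interfaces, because the true torques and the main terms are all $O(1)$.

The density of $\nu$ is $O(\kappa)$, so $\E(wI+U)=O(\kappa^8)$. By Markov's inequality, the mean of $wI+U$ over the arc is at most $\kappa^7$ with probability $1-O(\kappa)$.

The quantities $\nu-\Omega$, $wc_\circ$, $wd_\circ$ and $B$ are $O(1)$ and are independent between interfaces. There are at least $\kappa^{-30}$ interfaces. By Chebyshev's inequality, the means of these four quantities are within $\kappa^7$ of their expectations with probability $1-O(\kappa^{16})$. None of these events involves $t$, $T$ or $u$.

It remains to evaluate the expectations. By symmetry, $\E(\nu-\Omega)=0$. Since $\Omega$ is odd and non-decreasing,
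\[
\E B=O(\kappa)\cdot4w\,\Omega(1+\kappa^2+2w)=O(\kappa^7).
\]
By Eq.~(\ref{eq:dbound}), removing the band changes $\E c$ and $\E d$ by $O(\kappa^2)$. Lemma~\ref{lem:sum} now gives
\[
\langle F_Q\rangle=O(nJ\kappa^7),\qquad
\langle F_P\rangle=bn\,kJ\,w\,\tfrac83g_0\sin u+O(nJ\kappa^7).
\]
Since $nkJw\frac83g_0=\Gamma$ and $nJ\kappa^7=\kappa^{-122}$, the theorem follows. \qed

\subsection*{Ordering of the hierarchy: proof of Theorem~\ref{thm:main}(c)}

Write $\Phi_v$ and $\Phi_v^*$ for the initial angles of $H_v$ and $H_v^*$, and put $K_\ell=1+\ell^{-6}$. Call $v$ \emph{good} if the event constructed above holds for every arc that touches $H_v$ or $H_v^*$ and if, when $v$ has a parent $p$:
\begin{itemize}
\item $\Phi_v$ is at distance at least $\ell^{-2}$ from the antipode of $\Phi_p$;
\item $\Phi_v^*$ is at distance at least $2\ell^{-2}$ from the antipode of $\arg(K_\ell\e^{\ii\Phi_p}+\e^{\ii\Phi_v})$.
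\end{itemize}
A vertex is bad with probability $O(\ell^{-2})$.

\emph{Step 1: effective equations.} Let $\varphi_v(t)$ and $\rho_v(t)$ be the averages of $\psi_{H_v}$ and $\psi_{H_v^*}$ over $[t,t+T]$, with $T=\kappa^{-108}$. For large $\ell_0$, this $T$ is also admissible in Theorem~\ref{thm:arc} for the arcs carried by the children of $v$. If $v$ is good, these averages are within $O(\kappa^3)$ of the collective phases, by Eq.~(\ref{eq:slow}). Their derivatives are window averages of $\dot\psi$. Equations (\ref{eq:mom}), (\ref{eq:slow}) and Theorem~\ref{thm:arc} therefore give, for a good $v\ne o$ and all $t\ge1$,
\begin{align}
\dot\varphi_v&=\gamma_\ell\big[\sin(\rho_v-\varphi_v)+O(\ell^{-9})\big],\label{eq:hub}\\
\dot\rho_v&=\ell^{15}\gamma_\ell\big[K_\ell\sin(\varphi_p-\rho_v)+\sin(\varphi_v-\rho_v)+O(\ell^{-9})\big],\label{eq:relay}
\end{align}
where
\[
\gamma_\ell=\frac{\Gamma}{\ell^{2175}}=\frac{8k^2}{3\sqrt{2\pi}}\,\ell^{-1068}.
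\]
A good root obeys Eq.~(\ref{eq:hub}) without the sine.

\emph{Step 2: no phase slips.} Suppose that $v\neq o$ and all its ancestors are good. Then
\[
|\dot\varphi_v|\le2\gamma_\ell,\qquad |\dot\varphi_p|\le\gamma_{\ell+1}\big[1+O(\ell^{-9})\big].
\]
The field $K_\ell\e^{\ii\varphi_p}+\e^{\ii\varphi_v}$ has modulus at least $\ell^{-6}$, so its argument moves at speed $O(\ell^6\gamma_\ell)$. The error term in Eq.~(\ref{eq:relay}) is of the same order. Lemma~\ref{lem:track} applies from $t=1$, with $A_0=\ell^9\gamma_\ell$ and $\eta=\ell^{-2}$.

Put $u=\varphi_p-\varphi_v$, and let $\zeta$ and $f$ be as in Eq.~(\ref{eq:f}) with $K=K_\ell$. For $t\ge t_v:=1+2\pi/(\ell^7\gamma_\ell)$ we obtain $\rho_v-\varphi_v=\zeta(u)+O(\ell^{-2})$ modulo $2\pi$, and hence
\begin{equation}\label{eq:saw}
\dot\varphi_v=\gamma_\ell\big[f(u)+O(\ell^{-2})\big].
\end{equation}
The odd function $f$ attains its maximum $1$ at $u_*=\arccos(-1/K_\ell)=\pi-O(\ell^{-3})$.

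Proceeding from the root downwards, shift each $\varphi_v$ by a multiple of $2\pi$ so that $|u(1)|\le\pi$. Goodness gives $|u(1)|\le\pi-\ell^{-2}+O(\kappa^3)$, and $u$ moves by $O(\ell^{-7})$ before $t_v$. Thus $|u(t_v)|<u_*$. Since $\gamma_{\ell+1}\le\gamma_\ell\,\ell/(\ell+1)$, at $u=u_*$ we would have
\[
\dot u\le\gamma_{\ell+1}\big[1+O(\ell^{-9})\big]-\gamma_\ell\big[1-O(\ell^{-2})\big]<0,
\]
and symmetrically at $-u_*$. So $|u|<u_*$ for all $t\ge t_v$.

\emph{Step 3: alignment.} For $0\le u\le u_*$ we have $u/2\le\zeta(u)\le\pi/2$, so $f(u)\ge u/\pi$. Put $D_v=\varphi_v-\varphi_o$, so that $u=D_p-D_v$. Suppose that $|D_p|\le\beta$ from some time $t'\ge t_v$ on. Then $|D_v(t')|\le\beta+\pi$.

We have $\dot\varphi_o=O(\gamma_\ell\ell^{-9})$. By Eq.~(\ref{eq:saw}), there is a constant $C_1$ such that, after $t'$, the quantity $|D_v|$ decreases at a rate of at least $\gamma_\ell\ell^{-2}$ whenever $|D_v|\ge\beta+C_1\ell^{-2}$. After a further time $\pi\ell^2/\gamma_\ell=O(\ell^{1070})$, it therefore stays below $\beta+C_1\ell^{-2}$. Starting from $D_o=0$ and summing over the levels, we find
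\begin{equation}\label{eq:aligned}
|D_v(t)|=O(1/\ell_0)\qquad\text{for all }t\ge C_2(\ell_0+s)^{1071},
\end{equation}
with a constant $C_2$. This holds for every good $v$ whose ancestors are all good.

\emph{Step 4: counting.} Let $X_h$ be the fraction of bad vertices at height $h$. The modules of one level are disjoint and have equal sizes. Hence the fraction of nodes lying in the module of some bad vertex is at most $\sum_hX_h$.

Vertices of equal height with different parents are good or bad independently, since their events involve disjoint data. Thus
\[
\E X_h=O\big((\ell_0+h)^{-2}\big),\qquad \operatorname{Var}X_h\le2^{1-(s-h)}.
\]
Apply Chebyshev's inequality to the sum over $h\le s/2$, whose standard deviation is $O(2^{-s/4})$. Apply Markov's inequality to the rest, whose mean is $O(1/s)$. This shows that $\sum_hX_h=O(1/\ell_0)$ with probability tending to one.

Relays and interfaces hold a fraction $O(\ell_0^{-15})$ of the nodes. So all but a fraction $O(1/\ell_0)$ of the nodes lie in cliques $H_v$ that satisfy Eq.~(\ref{eq:aligned}). By Lemma~\ref{lem:clique}, the phases of these nodes stay at a bounded distance from $\varphi_o$, and $R(t)\ge1-O(1/\ell_0)$ for the times in Eq.~(\ref{eq:aligned}). Choose $\ell_0$ large in terms of $\varepsilon$. Since $N\ge2^s$, those times include all $t\ge(\log N)^{C_*}$ once $s$ is large. \qed

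\subsection*{Structure and Laplacian spectrum: proof of Theorem~\ref{thm:main}(a,b)}

Constants may now depend on $\ell_0$. A vertex carries at most $2\ell^{2175}$ nodes, each of degree at most $\ell^{2175}$. The series $\sum_h2^{-h}(\ell_0+h)^{4350}$ converges. Hence the size $N_h$ of a level-$h$ module lies between $2^h$ and $C_02^h$, and the mean degree is bounded. The only links leaving the module of $v$ join $H_p$ to the rotors of the arc $H_p\to H_v^*$. There are $(1+\ell^{-6})nwJ\le2\ell^{1116}$ of them. This proves (a) and the degree bounds.

Let $\mathcal N(\lambda)$ be the fraction of eigenvalues of $L_{ij}=\delta_{ij}\sum_lW_{il}-W_{ij}$ that lie in $[0,\lambda]$. Distinct modules of level $h<s$ are not adjacent. Their indicator functions therefore span a space of dimension $2^{s-h}$ on which the Rayleigh quotient is at most $2\ell^{1116}/N_h$. By the min--max principle,
\[
\mathcal N\big(2\ell^{1116}2^{-h}\big)\ge C_0^{-1}2^{-h}.
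\]
The same space with $h=s-1$ gives the bound $\lambda_2\le N^{-1+o(1)}$ used in Results.

Conversely, delete all links that do not lie inside a level-$h$ module. This can only lower the eigenvalues. It isolates a fraction $O(\ell^{2175}2^{-h})$ of the nodes. Each module is connected and has diameter $O(h+1)$.

A normalized eigenvector of a module, orthogonal to the constants, has an entry of modulus at least $N_h^{-1/2}$ and an entry of the opposite sign. The Cauchy--Schwarz inequality along a shortest path between them bounds its eigenvalue below by $c_02^{-h}/(h+1)$, for a constant $c_0>0$. Therefore
\[
\mathcal N(\lambda)=O(\ell^{2175}2^{-h})\qquad\text{for }\lambda<c_02^{-h}/(h+1).
\]
In each of the two bounds we can take $h=(1+o(1))\log_2(1/\lambda)$. Letting $s\to\infty$ and then $\lambda\to0$ gives $\mathcal N(\lambda)=\lambda^{1+o(1)}$. \qed

\end{document}
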